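# Transformed hazards models with an unknown transformation and sparse longitudinal covariates: minimax rates and root-$n$ inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for hazard regression with intermittently observed covariates require a prespecified transformation of the hazard, and they converge more slowly than $\sqrt n$. We let the transformation be unknown and impose no parametric model on the covariate trajectories. Visits form an independent Poisson process, and the trajectories lie in a fixed Hölder ball of exponent $\gamma\in(0,1]$. One covariate is continuous with coefficient fixed at one, and an overlap condition holds. The inverse transformation, the baseline and the visit rate have known smoothness $s>1$. We show that the minimax $L_2$ rate for the inverse transformation on a fixed interval is $n^{-s/(2s+1+1/\gamma)}$. For $s\ge 2+1/(2\gamma)$, the minimax exponent for the remaining coefficients is $\min\{1/2,(s+m)/(2s+1/\gamma)\}$. Here $m$ measures how smoothly the law of earlier covariates depends on time and on the current linear predictor. If $m>1/(2\gamma)$, our estimator is root-$n$ consistent and asymptotically normal after studentization. If $m<1/(2\gamma)$, no estimator is uniformly root-$n$ consistent.

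*Keywords:* Instrumental variable, kernel, minimax rate, sieve estimation, survival analysis, unknown link

## 1 Introduction

In a transformed hazards model, covariates act additively on a monotone function of the hazard. For a covariate process $Z(t)=(Z_1(t),W(t))\in\mathbb R\times\mathbb R^p$, we consider
$$G\{\lambda(t\mid Z)\}=\alpha(t)+Z_1(t)+\beta^\top W(t).\tag{1}$$
A logarithmic $G$ gives proportional hazards, a linear $G$ gives additive hazards, and the Box–Cox family lies between them (Zeng et al., 2005). In this paper $G$ is unknown. It absorbs the scale of the right side, so $\beta$ measures effects relative to that of $Z_1$. We call $H=G^{-1}$ the link.

Longitudinal covariates are recorded at a few visits and not at the failure time. Joint models fill the gaps with a model for the trajectory (Tsiatis and Davidian, 2004). Kernel weighting avoids such a model. It was developed for proportional hazards by Cao et al. (2015) and Cao and Fine (2021), and for additive hazards by Sun et al. (2022). Our starting point is Sun et al. (2023), who treat any known $G$ by combining a kernel with a spline sieve. For terminal events they report a rate approaching $n^{3/8}$ for the coefficients.

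Two difficulties remain. The rate is slow because only visits within a shrinking window are used. Moreover, $G$ is seldom known. In the application of Sun et al. (2023), cross-validation and BIC favor different transformations, and the final tests combine five fitted models. Unknown links have been studied with fully observed covariates (Wang, 2004; Horowitz and Mammen, 2007; Gaïffas and Guilloux, 2009). We know of no corresponding theory for sparse visits.

We address both difficulties for Poisson visits and bounded, uniformly $\gamma$-Hölder trajectories, under the overlap and smoothness conditions of Section 3.1. The contributions are as follows.

(i) We determine the minimax rate for an $s$-smooth link. It is $n^{-s/(2s+1+1/\gamma)}$, so sparse observation costs exactly as much as $1/\gamma$ additional dimensions.

(ii) We show that the bias of a kernel weight can be removed by a series of corrections with shrinking bandwidths. The series has finite variance if the conditional law of earlier covariates has smoothness $m>1/(2\gamma)$. When also $s\ge2+1/(2\gamma)$, this gives root-$n$ Wald inference for $\beta$ with $G$ unknown.

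(iii) We show that the threshold $1/(2\gamma)$ is sharp. Below it, no estimator converges uniformly faster than $n^{-(s+m)/(2s+1/\gamma)}$, even if the law of the trajectories is known. For $s\ge2+1/(2\gamma)$, the estimator in (ii) attains this exponent without knowing $m$.

The method uses the last observed covariate as an instrument instead of an imputed value. Several ingredients have precedents. Lagged instruments are classical (Anderson and Hsiao, 1981; see Pennig et al., 2026, for continuous time), as is taking the two sides of an instrumental moment from different observations (Angrist and Krueger, 1992). Rathbun et al. (2007) estimate an integrated intensity from random assessment times, when covariates are also seen at the events. Our link estimator is a min–max estimator in the manner of Audibert and Catoni (2011). Our coefficient estimator adapts minimax balancing (Hirshberg and Wager, 2021; Bennett et al., 2023).

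Both rates have the form known for inverse problems that are ill posed of degree $1/(2\gamma)$ (Chen and Reiss, 2011; Breunig and Johannes, 2016). In that literature, root-$n$ estimation is tied to range conditions on an operator (Severini and Tripathi, 2012; Florens et al., 2012). We assume no spectral or range condition. The required instrument is constructed from properties of the paths, which need not be Markov, stationary or Gaussian.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material.

## 2 Estimation procedure

### 2.1 Notation

The study period is $[0,1]$. Let $T$ and $C\le1$ be the failure and censoring times. Put $X=T\wedge C$, $\Delta=I(T\le C)$ and $Y(t)=I(X\ge t)$. Model (1) specifies the hazard of $T$ given the path $Z$. Visits $R_1<R_2<\cdots$ form a Poisson process $N$ with rate $\mu(t)$, and we observe
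$$O=\{X,\ \Delta,\ (R_j,Z(R_j)):R_j\le X\}.$$
The subjects are i.i.d. and are divided into three groups of size $n$, with empirical measures $\mathbb P_n^{(1)},\mathbb P_n^{(2)},\mathbb P_n^{(3)}$. The true law is $\mathbf P$.

Write $\theta=(\beta,\alpha,H,\mu)$ and $z=(z_1,w)$, and set
$$\eta_\theta(t,z)=\alpha(t)+z_1+\beta^\top w,\qquad \lambda_\theta=H\circ\eta_\theta,\qquad f_\theta(t,z)=\lambda_\theta(t,z)/\mu(t).$$
A subscript $0$ marks true values, and $V(t)=\eta_0(t,Z(t))$.

Fix $t_0\in(0,1)$. We work on the time interval $\mathcal T=[t_0,1]$ and the covariate box $\mathcal K=[-4,4]\times[-1,1]^p$. The position and size of the box amount to a choice of origin and units. Define
$$d(\theta,\theta_0)=|\beta-\beta_0|+\|\alpha-\alpha_0\|_{L_2(\mathcal T)}+\|H-H_0\|_{L_2[-2,2]}+\|\mu-\mu_0\|_{L_2(\mathcal T)},$$
and similarly for any two parameters. The parameter space $\Theta$ and the constants $s,\gamma,L$ are specified in Section 3.1.

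### 2.2 The last observed value as an instrument

Let $A(t)$ be the time since the last visit strictly before $t$, and let $Z^-(t)=Z(t-A(t))$. If there is no such visit, set $A(t)=\infty$ and $Z^-(t)=0$.

An *instrument* is a bounded measurable function $g(t,u,z)$ that vanishes unless $t\in\mathcal T$ and $u\le t_0$. We abbreviate $g(t)=g(t,A(t),Z^-(t))$ and define the observable quantities
$$\Lambda(g,f)=\sum_{R_j\le X}g(R_j)f(R_j,Z(R_j)),\qquad \Psi(g,f)=\Delta g(X)-\Lambda(g,f).$$
By Lemma S.1,
$$\mathbf P\Psi(g,f)=\int_{\mathcal T}E\big[Y(t)g(t)\,(\lambda_0-\mu_0f)(t,Z(t))\big]dt=\mathbf P\Lambda(g,f_0-f).\tag{2}$$
Thus $\Psi(g,f_0)$ has mean zero at every lag. Short lags are needed only to make the instrument informative about fine features of $H$.

### 2.3 Estimation of the link

Let $\tilde\mu$ minimize
$$\mathbb P_n^{(1)}\Big\{\int_{\mathcal T}Y\mu^2dt-2\int_{\mathcal T}Y\mu\,dN\Big\}$$
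over the rates allowed by $\Theta$. Put
$$r_n=n^{-s/(2s+1+1/\gamma)},\qquad h=r_n^{1/(\gamma s)}.$$
For two candidates $\theta,\theta'$, define
$$g_{\theta,\theta'}(t,u,z)=h^{-1}I(u\le h,\ t\in\mathcal T,\ z\in\mathcal K)\,(\lambda_{\theta'}-\lambda_\theta)(t,z),$$
$$\mathbb T_n(\theta,\theta')=\mathbb P_n^{(1)}\Psi\Big(g_{\theta,\theta'},\frac{\lambda_\theta+\lambda_{\theta'}}{2\tilde\mu}\Big).$$
This statistic is antisymmetric, and large values favor $\theta'$. Let $(\tilde\beta,\tilde\alpha,\tilde H)$ minimize $\sup_{\theta'\in\Theta}\mathbb T_n(\theta,\theta')$ over $\Theta$. Write $\tilde\theta=(\tilde\beta,\tilde\alpha,\tilde H,\tilde\mu)$ and $\tilde\eta=\eta_{\tilde\theta}$. The minimizers exist by compactness and are chosen measurably.

### 2.4 Estimation of the coefficients with many bandwidths

Set
$$b=n^{-1/(2s+1/\gamma)},\qquad h_j=2^{-j}\min\{t_0,(16L^2)^{-1/\gamma}\},\qquad K_j(u)=h_j^{-1}I(u\le h_j).$$
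Let $J$ be the first $j$ with $h_j\le b^{1/\gamma}/\log n$. Partition $\mathcal T\times[-1,1]$ into rectangular cells with sides between $b/2$ and $b$.

The sieve $\mathcal S_n$ consists of the functions $\psi_0(t,\tilde\eta(t,z))+\sum_{i=1}^pw_i\psi_i(t,\tilde\eta(t,z))$. Each $\psi_i$ is a polynomial of total degree less than $s$ on every cell and vanishes outside the cells. Let $\mathcal G_n$ be the space of $\mathbb R^p$-valued instruments
$$g(t,u,z)=\sum_{j=0}^JK_j(u)\varphi_j(t,z),\quad\varphi_j\in\mathcal S_n^p,\qquad\text{with norm}\quad\|g\|_*=\sum_{j=0}^Jh_j^{-1/2}\|\varphi_j\|_\infty .$$

Let $\mathcal N=\{\theta\in\Theta:d(\theta,\tilde\theta)\le r_n\log n\}$. The empirical imbalance of $g$ is
$$\hat B(g)=\sup_{\theta\in\mathcal N}\big|\mathbb P_n^{(2)}\Lambda(g,f_\theta-f_{\tilde\theta})-(\beta-\tilde\beta)\big|.$$
Define
$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G_n}\big\{\hat B(g)\log n+n^{-1/2}\|g\|_*\big\},\qquad \hat\beta=\tilde\beta+\mathbb P_n^{(3)}\Psi(\hat g,f_{\tilde\theta}).\tag{3}$$
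This minimization is finite dimensional and convex. Let $\hat\Sigma$ be the sample covariance of $\Psi(\hat g,f_{\tilde\theta})$ in the third group.

## 3 Asymptotic theory

We first give the conditions and a general result on removing kernel bias. We then state the upper and lower bounds.

### 3.1 Notation and regularity conditions

For $a>0$, let $k=\lceil a\rceil-1$. The norm $\|\cdot\|_{C^a}$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(a-k)$-Hölder constants of those of order $k$.

Fix $s>1$, $\gamma\in(0,1]$, $m\in(0,s]$, $L\ge5\vee\sqrt p$ and $\ell>0$. Let $\mathcal Z=\{z:|z_1|\le L,\ |w|\le L\}$. Suprema over $z$ are taken on $\mathcal Z$.

The space $\Theta$ consists of all $\theta$ with $\alpha,\mu$ defined on $[0,1]$ and $H$ defined on $[-2L^2,2L^2]$ such that
$$|\beta|,\ \|\alpha\|_{C^s},\ \|H\|_{C^s},\ \|\mu\|_{C^s}\le L,\qquad H,\ |H'|,\ \mu\ge\ell,\qquad\int_{\mathcal T}\alpha=0 .$$

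**(C1)** Model (1) holds with $\theta_0\in\Theta$.

**(C2)** Given $Z$, the times $T$ and $C$ are independent, and $\Pr(C=1\mid Z)\ge\ell$.

**(C3)** $N$ is a Poisson process with rate $\mu_0$, independent of $(T,C,Z)$.

**(C4)** Almost surely, $Z(t)\in\mathcal Z$ and $|Z(t)-Z(r)|\le L|t-r|^\gamma$ for all $t,r$.

**(C5)** There is a probability measure $\nu$ on $[-1,1]^p$ such that, for every $t$, the law of $Z(t)$ restricted to $\mathcal K$ has a density between $\ell$ and $L$ with respect to $dz_1\,\nu(dw)$. Moreover, with $\mathcal W=\{w:|\beta_0^\top w|\le1\}$,
$$\int_{\mathcal W}(a_0+a^\top w)^2\,\nu(dw)\ge\ell\,(a_0^2+|a|^2)\qquad\text{for all }a_0\in\mathbb R,\ a\in\mathbb R^p.$$

**(C6)** There is an interval $\mathcal T_0\subset\mathcal T$ of length at least $\ell$, with $|\alpha_0|\le1$ on it, such that the following hold. For $t\in\mathcal T_0$, the variable $V(t)$ has a density at most $L$ on $[-1,1]$. For every $u\in[0,t_0]$ and $\phi\in C^m(\mathcal T_0\times\mathcal Z)$, the function
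$$(t,v)\mapsto E[\phi(t,Z(t-u))\mid V(t)=v,\ Y(t)=1]$$
has a version whose $C^m(\mathcal T_0\times[-1,1])$ norm is at most $L\|\phi\|_{C^m}$.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C5), and let $\mathcal P_m$ be the subclass that also satisfies (C6). A statement holds *uniformly* over a class if it holds along every sequence of laws in that class.

*Remark 1.* The expected number of visits is at most $L$. Condition (C5) requires $Z_1$ to be continuous but allows discrete baseline covariates in $W$. Condition (C6) concerns only one window of values of $(t,V)$.

For example, let $Z_1(t)=U+\zeta(t)$, where the random intercept $U$ is independent of $(\zeta,W)$. Suppose that $U$ has a $C^s$ density bounded away from zero on a sufficiently long interval, and that censoring is independent of $Z$. Conditioning on $V(t)=v$ determines $U$ from $(\zeta,W)$. Among those at risk, the law of $(\zeta,W)$ is reweighted by the density of $U$ times $\exp(-\int_0^t\lambda_0)$. Hence (C6) holds with $m=1$ for arbitrary uniformly Lipschitz paths $(\zeta,W)$. For stationary, uniformly $\gamma$-Hölder paths and $s\ge2$, shifting time by $t$ shows that it holds with $m=1+\gamma$. We have $m>1/(2\gamma)$ in the first case, and in the second whenever $\gamma\ge1/2$.

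### 3.2 Removal of the kernel bias

For a function $\phi(t,z)$, define
$$Q_j\phi(t,v)=E[\phi(t,Z^-(t))\mid V(t)=v,\ Y(t)=1,\ A(t)\le h_j].$$
A function $\rho(t,v)$ is regarded as a function of $(t,z)$ through $v=\eta_0(t,z)$. Then $Q_j\rho-\rho$ is the bias from carrying a value forward for at most $h_j$. Let $\mathcal T_1$ be the middle half of $\mathcal T_0$.

**Theorem 3.1.** *Assume (C1)–(C6) and let $\epsilon>0$. There is an integer $k_0\ge1$ such that the following holds for every $j_0\ge0$, with $j_k=j_0+kk_0$. Let $\|\phi\|_{C^m}\le1$, let $\phi$ vanish unless $t\in\mathcal T_1$ and $|\eta_0|\le1/4$, and suppose that $E[\phi(t,Z(t))\mid V(t),Y(t)=1]=0$. Define*
$$\rho_1=Q_{j_0}\phi,\qquad\rho_{k+1}=\rho_k-Q_{j_k}\rho_k .$$
*Then every $\rho_k$ vanishes outside $\mathcal T_1\times[-1/2,1/2]$, and*
$$\|\rho_k\|_{C^m}\le h_{j_k}^{-\epsilon},\qquad\|\rho_k\|_\infty\le C_{\epsilon,j_0}\,h_{j_k}^{\gamma m-\epsilon},\qquad\sum_{k\ge1}\|\rho_k\|_\infty\le C\,h_{j_0}^{\gamma(m\wedge1)}.$$
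*The constants and $k_0$ are uniform over $\mathcal P_m$, and $C$ does not depend on $j_0$.*

*Remark 2.* Put $\pi_j(t)=EK_j(A(t))$ and consider the series
$$K_{j_0}\phi/\pi_{j_0}-\sum_{k\ge1}K_{j_k}\rho_k/\pi_{j_k}.\tag{4}$$
Among subjects at risk, its conditional mean given $V(t)$ telescopes to zero. It is therefore orthogonal to every perturbation of $H$, $\alpha$ and $\mu$. The $k$th term has $L_2$ norm $O(h_{j_k}^{\gamma m-\epsilon-1/2})$, so the series has finite variance when $m>1/(2\gamma)$ and $\epsilon$ is small. The recursion resembles iterated twicing (Newey et al., 2004), with scales that shrink as in a Nash–Moser iteration.

### 3.3 The asymptotic properties of the estimators

**Theorem 3.2 (Rate of convergence of the link).** *Under (C1)–(C5), uniformly over $\mathcal P$,*
$$d(\tilde\theta,\theta_0)=O_p\big(n^{-s/(2s+1+1/\gamma)}\big).$$

**Theorem 3.3 (Rate and asymptotic normality of the coefficients).** *Assume (C1)–(C6) and $s\ge2+1/(2\gamma)$. The following hold uniformly over $\mathcal P_m$.*

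*(i) If $m>1/(2\gamma)$, then $\hat\Sigma$ and $\hat\Sigma^{-1}$ are $O_p(1)$, and*
$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\to_dN(0,I_p).$$

*(ii) If $m\le1/(2\gamma)$, then $\hat\beta-\beta_0=O_p\big(n^{-(s+m)/(2s+1/\gamma)+\epsilon}\big)$ for every $\epsilon>0$.*

*Remark 3.* For $\gamma\ge1/2$, the smoothness $s=3$ suffices, whatever the number of covariates. Part (i) gives one Wald test for a component of $W$ that is valid for all admissible transformations, so no combination across models is needed. With $s=3$ and $\gamma=m=1$, the link is estimated at rate $n^{-3/8}$ and $\beta$ at rate $n^{-1/2}$.

### 3.4 Minimax lower bounds

**Theorem 3.4.** *Let $s>1$, $\gamma\in(0,1]$ and $m\in(0,s]$. Let $L$ be large enough in terms of $(s,\gamma,m,p)$, and let $\ell$ be small enough in terms of $(L,t_0)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\check H}\sup_{\mathcal P_m}\Pr\Big\{\|\check H-H_0\|_{L_2[-2,2]}\ge c\,n^{-s/(2s+1+1/\gamma)}\Big\}\ge c,$$
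$$\inf_{\check\beta}\sup_{\mathcal P_m}\Pr\Big\{|\check\beta-\beta_0|\ge c\,n^{-\min\{1/2,\ (s+m)/(2s+1/\gamma)\}}\Big\}\ge c .$$
*The infima are over all estimators, including those that know $\alpha_0$, $\mu_0$ and the law of $Z$.*

*Remark 4.* The rate for the link is thus minimax over both $\mathcal P$ and $\mathcal P_m$. The second bound arises as follows. An oscillation of $H$ with period $b$ and height $b^s$ can be resolved only within a time of order $b^{1/\gamma}$ after a visit. At longer lags it averages to a quantity of order $b^{s+m}$ that depends on $W$, and this can cancel a change in $\beta$.

## 4 Concluding remarks

Under the conditions above, an unknown transformation and a bounded expected number of visits are compatible with root-$n$ inference on relative effects. The roughness of the trajectories determines both the cost of learning the transformation and the regularity needed for the parametric rate.

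The results have limits. For $m\le1/(2\gamma)$, the bounds for $\beta$ agree only up to a factor $n^\epsilon$. We claim neither semiparametric efficiency of $\hat\beta$ nor optimality of the rate for $\alpha$. The procedure uses $s,\gamma,L$ and $\ell$. Its first stage is nonconvex, and we report no numerical study.

Our conditions also do not contain those of Sun et al. (2023). We use repeated Poisson visits, a pathwise modulus of continuity and a continuous covariate. Gaussian trajectories, other visit schemes and adaptation to $(s,\gamma)$ are left open.

## Supplementary material

We write $\lesssim$ for inequality up to a constant that is uniform over the class, and $c,C$ for positive constants of that kind. Throughout, $n$ is large.

By (C2), $\Pr\{Y(t)=1\mid Z\}\ge\ell e^{-L}$. By (C3), $A(t)$ is independent of $(T,C,Z)$ and has density
$$\pi(t,u)=\mu_0(t-u)\exp\Big(-\int_{t-u}^t\mu_0\Big),\qquad0<u<t.$$
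For $u\le t_0$, the functions $\pi(\cdot,u)$ are bounded away from zero and bounded in $C^s(\mathcal T)$. The same is therefore true of the $\pi_j$. By (C4), for every $\theta\in\Theta$,
$$|\eta_\theta(t,Z^-(t))-\eta_\theta(t,Z(t))|\le2L^2A(t)^\gamma,\qquad 2L^2h_0^\gamma\le1/8.\tag{S.1}$$

### S.1 Technical lemmas

We use three results from van der Vaart and Wellner (1996). Let $\|\xi\|_B^2=2E(e^{|\xi|}-1-|\xi|)$.

**(F1)** (Theorem 2.7.1.) A $C^s$ ball on a bounded interval has sup-norm $x$-entropy $O(x^{-1/s})$.

**(F2)** (Lemma 3.4.3.) Suppose $\|\xi\|_B\le\sigma$ on a class $\mathcal F$, and let $\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(x,\mathcal F,\|\cdot\|_B)\}^{1/2}dx$. Then
$$E\sup_{\mathcal F}\sqrt n\,|(\mathbb P_n-\mathbf P)\xi|\lesssim\mathcal J\{1+\mathcal J/(\sigma^2\sqrt n)\}.$$

**(F3)** (Lemmas 2.2.10 and 2.2.11.) If $M\ge2$ variables satisfy $E|\xi|^k\le k!\,\sigma^2a^{k-2}$ for all $k\ge2$, then
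$$E\max|(\mathbb P_n-\mathbf P)\xi|\lesssim\sigma\sqrt{(\log M)/n}+a(\log M)/n.$$

**Lemma S.1.** *Let $a(t)$ be a bounded measurable function of $(t,A(t),Z^-(t),Z(t))$, and put $S(a)=\Delta|a(X)|+\sum_{R_j\le X}|a(R_j)|$. Then*
$$E\,\Delta a(X)=\int_0^1E[Ya\lambda_0]\,dt,\qquad E\sum_{R_j\le X}a(R_j)=\int_0^1E[Ya]\,\mu_0\,dt,$$
$$E\,S(a)^k\le Ck!\int_0^1E[Y|a|^k]\,dt\qquad(k=1,2,\dots).$$
*In particular, $\|S(a)\|_B^2\lesssim\int E[Ya^2]\,dt$ if $|a|\le1/2$.*

*Proof.* Given $(Z,N)$, the subdensity of an observed failure at $t$ is $\lambda_0(t,Z(t))\Pr\{Y(t)=1\mid Z\}$. This gives the first identity. The second is the Mecke formula for $N$, given $(T,C,Z)$, since adding a visit at $t$ does not change $A(t)$.

By Hölder's inequality, $S(a)^k\le\{N(1)+1\}^{k-1}S(|a|^k)$. The same two arguments bound the mean of the right side by $2L\int E[\{N(1)+2\}^kY|a|^k]\,dt$. Given $(T,C,Z,A(t))$, the count $N(1)-1$ is stochastically at most Poisson with mean $L$. The inequality $x^k\le k!e^x$ gives the moment bound. Summing the exponential series gives the last claim. ∎

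**Lemma S.2.** *Let $\phi$ be defined on a bounded interval $I$. For an integer $0\le k<a$ and $0<x\le|I|$,*
$$\|\phi^{(k)}\|_2\lesssim x^{-k}\|\phi\|_2+x^{a-k}\|\phi\|_{C^a},$$
$$\|\phi^{(k)}\|_\infty\lesssim x^{-k}\min\{\|\phi\|_\infty,\ x^{-1/2}\|\phi\|_2\}+x^{a-k}\|\phi\|_{C^a}.$$

*Proof.* Divide $I$ into pieces of length between $x/2$ and $x$. On each piece, the $i$th derivative of $\phi$ differs from that of its Taylor polynomial by $O(x^{a-i}\|\phi\|_{C^a})$. Rescale the piece and use the equivalence of norms on polynomials of degree less than $a$. ∎

Write $e_\theta=\lambda_0-\lambda_\theta$ and $\|e\|^2=\int_{\mathcal T}\int_{\mathcal K}e^2\,dz_1\,d\nu\,dt$.

**Lemma S.3.** *For every $\theta\in\Theta$,*
$$|\beta-\beta_0|+\|\alpha-\alpha_0\|_{L_2(\mathcal T)}+\|H-H_0\|_{L_2[-2,2]}\lesssim\|e_\theta\|.$$

*Proof.* Put $\delta(t,w)=(\alpha-\alpha_0)(t)+(\beta-\beta_0)^\top w$. Cover $\mathcal T$ by boundedly many subintervals $I_i$ such that consecutive ones overlap in length at least $c$, and $|\alpha_0-a_i|\le1$ on $I_i$ for a constant $a_i$.

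Let $(t,w)\in I_i\times\mathcal W$ and $|v-a_i|\le2$. The value $z_1=v-\alpha_0(t)-\beta_0^\top w$ lies in $[-4,4]$, and at this value
$$e_\theta=H_0(v)-H(v+\delta(t,w)).\tag{S.2}$$
Take two points $(t,w),(t',w')$ and the same $v$. Since $|H'|\ge\ell$, the two values of $|e_\theta|$ sum to at least $\ell|\delta(t,w)-\delta(t',w')|$. Square this and integrate over $v$ and both points. If $c_i$ is the mean of $\delta$ on $I_i\times\mathcal W$, we obtain $\int_{I_i\times\mathcal W}(\delta-c_i)^2d\nu\,dt\lesssim\|e_\theta\|^2$. By (C5),
$$|\beta-\beta_0|^2+\int_{I_i}(\alpha-\alpha_0-c_i)^2\lesssim\|e_\theta\|^2.$$

The overlaps give $|c_i-c_{i+1}|\lesssim\|e_\theta\|$. Together with $\int_{\mathcal T}(\alpha-\alpha_0)=0$, this bounds $\alpha-\alpha_0$.

Finally, $\alpha_0$ has a zero in $\mathcal T$, so $|\alpha_0|\le1$ on an interval of length at least $c$. On that interval (S.2) gives $|H-H_0|(v)\le|e_\theta|+L|\delta|$ for $|v|\le2$ and $w\in\mathcal W$. Squaring and integrating completes the proof. ∎

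### S.2 The proof of Theorem 3.1

Define a measure $\Pi$ by $\int F\,d\Pi=\int_{\mathcal T}E[Y(t)F(t,V(t))]\,dt$. By (C2), (C5) and (C6), it has a density bounded above and away from zero on $\mathcal T_0\times[-1,1]$. On this window we use the continuous versions in (C6). They are unique, they are measurable in $u$ as limits of local averages, and bounds that hold almost everywhere hold everywhere.

**Step 1.** We control supports and smoothness. Put $x_k=h_{j_k}^\gamma$, and take $k_0$ large enough that $x_{k+1}\le x_k/2$. By (S.1), $Q_{j_k}$ enlarges the support in $v$ by at most $2L^2x_k$, and it does not enlarge the support in $t$. The total enlargement is at most $4L^2x_0\le1/4$. This proves the support claim, and we extend each $\rho_k$ by zero.

The operator $Q_j$ averages the operators in (C6) over $u\le h_j$ with weight $\pi(t,u)/\{h_j\pi_j(t)\}$. Since $m\le s$, multiplication by $\pi(\cdot,u)/\pi_j$ and composition with $\eta_0$ are bounded on $C^m$. Hence $\|\rho_k\|_{C^m}\le C_1^k$, where $C_1\ge1$ does not depend on $j_0$ or $k_0$.

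Increase $k_0$ so that $C_1\le2^{k_0\epsilon}$ and $C_12^{-k_0\gamma(m\wedge1)}\le1/2$. Then $C_1^k\le h_{j_k}^{-\epsilon}$, which is the first bound.

**Step 2.** We bound the sup norms. Each $\rho_{k+1}$ with $k\ge1$ is a conditional mean of an increment of $\rho_k$ between $Z^-(t)$ and $Z(t)$. By the centering assumption, $\rho_1$ is likewise a conditional mean of an increment of $\phi$. Therefore
$$\|\rho_{k+1}\|_\infty\le CC_1^kx_k^{m\wedge1}\le C2^{-k}x_0^{m\wedge1}\qquad(k\ge0).$$
This proves the third bound, and also the second when $m\le1$.

For $m>1$, Lemma S.2 gives $\|\partial_v\rho\|_\infty\lesssim\|\rho\|_\infty^{1-1/m}\|\rho\|_{C^m}^{1/m}$. Thus
$$\|\rho_{k+1}\|_\infty\le Cx_k\|\rho_k\|_\infty^{1-1/m}C_1^{k/m}.$$
The ratios $y_k=\|\rho_k\|_\infty/(C_1^kx_k^m)$ then satisfy $y_{k+1}\le C_2y_k^{1-1/m}$, with $C_2=C2^{k_0\gamma m}$. By induction, $y_k\le\max(y_1,C_2^m)$. Since $C_1^kx_k^m\le h_{j_k}^{\gamma m-\epsilon}$, the second bound follows. ∎

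### S.3 The proof of Theorem 3.2

For $\theta\in\Theta$, let $\xi_\theta=\Psi\{g_{\theta,\theta_0},(\lambda_\theta+\lambda_0)/(2\mu)\}$. We bound its mean from below, control its fluctuations, and then use antisymmetry. Note that $h^{\gamma s}=r_n$ and $nh=r_n^{-2-1/s}$.

**Step 1.** Write $e=e_\theta$ and $g=g_{\theta,\theta_0}$. By (2), (C5) and the Cauchy–Schwarz inequality,
$$\mathbf P\xi_\theta\ge\tfrac12\int_{\mathcal T}E[Yg(t)\,e(t,Z(t))]\,dt-C\|e\|\,\|\mu-\mu_0\|_{L_2(\mathcal T)}.$$
If $Z(t)$ is replaced by $Z^-(t)$, the integral is at least $c\|e\|^2$ by (C2) and (C5). We bound the error of this replacement.

Let $z\in\mathcal K$ and $z'\in\mathcal Z$ with $|z'-z|\le Lh^\gamma$, and put $y=\eta_0(t,z')-\eta_0(t,z)$. Since $H$ is Lipschitz,
$$e(t,z')=e(t,z_1+y,w)+O(h^\gamma|\beta-\beta_0|).$$
A Taylor expansion in $z_1$ gives $|e(t,z')-e(t,z)|\lesssim R(t,z)$, where
$$R=\sum_{1\le k<s}h^{\gamma k}|\partial_{z_1}^ke|+r_n+h^\gamma|\beta-\beta_0|.$$
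Apply Lemma S.2 in $z_1$ with $x=Mh^\gamma$, $M\ge1$, and then Lemma S.3. This yields
$$\|R\|\lesssim(M^{-1}+h^\gamma)\|e\|+M^sr_n.$$
The replacement error is $O(\|e\|\,\|R\|)$. For a large fixed $M$, we conclude that
$$\mathbf P\xi_\theta\ge c\|e_\theta\|^2-C\big(r_n^2+\|\mu-\mu_0\|_{L_2(\mathcal T)}^2\big).\tag{S.3}$$

**Step 2.** Let $r_n\le\delta\lesssim1$, and consider the variables $ch\xi_\theta$ with $\|e_\theta\|\le\delta$, for a small constant $c$. By Lemma S.1, they have $\|\cdot\|_B\lesssim\delta\sqrt h$.

If the components of two parameters differ by at most $x$ in sup norm, the corresponding variables differ by at most $Ccx\,S(I(A\le h))$. By (F1), the class is therefore covered by $\exp(Cx^{-1/s})$ brackets of size $x\sqrt h$. Applying (F2) with $\mathcal J\lesssim\sqrt h\,\delta^{1-1/(2s)}$ gives
$$E\sup_{\|e_\theta\|\le\delta}|(\mathbb P_n^{(1)}-\mathbf P)\xi_\theta|\lesssim r_n\delta\,(r_n/\delta)^{1/(2s)}.$$
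Summing over the dyadic shells $\delta=2^kr_n$, we obtain
$$\sup_{\theta\in\Theta}\frac{|(\mathbb P_n^{(1)}-\mathbf P)\xi_\theta|}{r_n(\|e_\theta\|+r_n)}=O_p(1).\tag{S.4}$$

The same argument, with $1$ in place of $h$, applies to the criterion for $\tilde\mu$ minus its value at $\mu_0$. It gives (S.4) with $\|\mu-\mu_0\|_{L_2(\mathcal T)}$ in place of $\|e_\theta\|$. That difference has mean $\int_{\mathcal T}EY(t)\,(\mu-\mu_0)^2dt$. Hence $\|\tilde\mu-\mu_0\|_{L_2(\mathcal T)}=O_p(r_n)$.

**Step 3.** The bounds (S.3) and (S.4) are uniform in $\mu$, so they apply at $\tilde\mu$. There is thus a variable $\zeta_n=O_p(r_n^2)$ such that $\mathbb T_n(\theta,\theta_0)\ge c\|e_\theta\|^2-\zeta_n$ for all $\theta$. By the definition of $\tilde\theta$ and antisymmetry,
$$c\|e_{\tilde\theta}\|^2-\zeta_n\le\mathbb T_n(\tilde\theta,\theta_0)\le\sup_{\theta'}\mathbb T_n(\theta_0,\theta')=-\inf_{\theta'}\mathbb T_n(\theta',\theta_0)\le\zeta_n .$$
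Lemma S.3 completes the proof. ∎

### S.4 The proof of Theorem 3.3

Let $B(g)$ be defined as $\hat B(g)$, with $\mathbf P$ in place of $\mathbb P_n^{(2)}$. Step 1 compares $\hat B$ with $B$. Steps 2–4 construct an instrument with small imbalance and small norm. Steps 5 and 6 deduce the theorem.

By Theorem 3.2, $\theta_0\in\mathcal N$ with probability tending to one. We condition on a first group for which this holds. Put $\delta_n=r_n\log n$ and $\delta_{kn}=\delta_n^{(s-k)/(s+1/2)}$. By Lemma S.2, every $\theta\in\mathcal N$ satisfies
$$\begin{gathered}|\beta-\beta_0|\lesssim\delta_n,\qquad\|H'-H_0'\|_\infty\lesssim\delta_{1n},\\ \|\alpha-\alpha_0\|_\infty+\|\mu-\mu_0\|_\infty+\|H-H_0\|_\infty\lesssim\delta_{0n},\end{gathered}\tag{S.5}$$
where the norms are over $\mathcal T$ or $[-2,2]$.

The assumption on $s$ gives $s\ge5/2$ and $6\le2s+1/\gamma\le4s-4$. Hence $r_n\le n^{-s/(4s-3)}$ and $b^s\le n^{-s/(4s-4)}$. It follows that
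$$\begin{gathered}\delta_{0n}\le n^{-1/4}=o(b),\qquad\delta_n\delta_{1n}\le n^{-1/2-c},\\(nh_J)^{-1/2}\asymp b^s\sqrt{\log n}\le n^{-1/4-c}.\end{gathered}\tag{S.6}$$

**Step 1.** We show that
$$\sup_{0\ne g\in\mathcal G_n}|\hat B(g)-B(g)|/\|g\|_*=O_p(n^{-11/20}).\tag{S.7}$$
If $g(t)\ne0$, then $|\tilde\eta(t,Z(t))|\le9/8$ by (S.1). Thus (S.5) gives
$$|f_\theta-f_{\tilde\theta}|(t,Z(t))\lesssim n^{-1/4}\qquad(\theta\in\mathcal N,\ g(t)\ne0).\tag{S.8}$$

By linearity, it suffices to bound the empirical fluctuations of
$$\sqrt{h_j}\,\Lambda(K_j\varphi,f_\theta-f_{\tilde\theta}),\qquad j\le J,\quad\varphi\in\mathcal S_n,\quad\|\varphi\|_\infty\le1,\quad\theta\in\mathcal N.$$
At the cost of a factor two, restrict $\varphi$ to a $1/2$-net of the unit ball, whose dimension is $O(b^{-2})$. Restrict $\theta$ to an $n^{-1}$-net of $\mathcal N$ in sup norm. By Lemma S.1, this causes an error with mean $O(n^{-1})$.

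The remaining family has log-cardinality $O(b^{-2}+n^{1/s})=O(n^{2/5})$. By Lemma S.1 and (S.8), it satisfies (F3) with $\sigma\lesssim n^{-1/4}$ and $a\lesssim n^{-1/4}h_J^{-1/2}$. Now (S.6) gives (S.7).

**Step 2.** We construct an instrument that is nearly orthogonal to all functions of $(t,V)$. Write
$$\bar g(t,v)=E[g(t)\mid V(t)=v,Y(t)=1],\qquad\bar w(t,v)=E[W(t)\mid V(t)=v,Y(t)=1].$$
Let $\chi\ge0$ be a smooth cutoff supported in $\mathcal T_1\times[-1/4,1/4]$ and equal to one on the concentric rectangle of half the size. Put
$$\phi(t,z)=\chi(t,\eta_0)\{w-\bar w(t,\eta_0)\}.$$
By (C6) with $u=0$, each coordinate of $\phi$ satisfies the hypotheses of Theorem 3.1, up to a constant factor.

Fix $\epsilon>0$ small enough that
$$a_n:=n^\epsilon(b^m+n^{-1/4})\to0.$$
The integer $j_0$ will be fixed in Step 4. Constants may depend on $\epsilon$ and $j_0$ unless stated otherwise.

Let $\bar k$ be the last $k$ with $j_k\le J$, and let $g_1$ be the series (4) restricted to $k<\bar k$. Since $A(t)$ is independent of $(Y,V)$, the conditional means telescope to $\bar g_1=\rho_{\bar k}$. Thus $|\bar g_1|\lesssim h_J^{\gamma m-\epsilon}\le a_n$.

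The $k$th term of $g_1$ is built from functions of $(t,\eta_0)$ with $C^m$ norm $O(h_{j_k}^{-\epsilon})$. Replace each of them by its cellwise Taylor polynomial, and evaluate it at $(t,\tilde\eta)$. This gives $g_2\in\mathcal G_n$. The sup norms of the changes in the coefficients sum to
$$O\{h_J^{-\epsilon}(b^m+\delta_{0n}^{m\wedge1})\}=O(a_n).$$
Hence $|\bar g_2|\lesssim a_n$ almost everywhere. By (S.1) and (S.5), $\bar g_2$ vanishes unless $t$ is within $b$ of $\mathcal T_1$ and $|v|\le3/4$. The cells that meet this set lie in $\mathcal T_0\times[-7/8,7/8]$.

**Step 3.** We gain a further factor $b^s$ against smooth functions. We treat one coordinate of $g_2$ at a time.

For each of the cells $\Gamma$ just described, let $q_\Gamma(t,v)$ be the vector of monomials of degree less than $s$, centered at $\Gamma$ and scaled by $b$. Put $\tilde V(t)=\tilde\eta(t,Z^-(t))$ and
$$M_\Gamma=\int_{\mathcal T}E\big[Y\,K_J(A)\,1_\Gamma(t,\tilde V)\,q_\Gamma(t,V)\,q_\Gamma(t,\tilde V)^\top\big]dt .$$
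On $\{A\le h_J\}$ we have $|\tilde V-V|\le2L^2h_J^\gamma+C\delta_{0n}=o(b)$. The indicator therefore equals $1_\Gamma(t,V)$, except when $(t,V)$ lies in a set of area $o(b^2)$. The density of $\Pi$ is bounded above and away from zero on the window. It follows that
$$M_\Gamma=\int_\Gamma q_\Gamma q_\Gamma^\top\,\pi_J\,d\Pi+o(b^2),\qquad\|M_\Gamma^{-1}\|\lesssim b^{-2}.$$

Set $c_\Gamma=M_\Gamma^{-1}\int_\Gamma q_\Gamma\bar g_2\,d\Pi$, so that $|c_\Gamma|\lesssim a_n$. Define $g_3\in\mathcal G_n$ by
$$g_3=g_2-K_J\sum_\Gamma(1_\Gamma\,q_\Gamma^\top c_\Gamma)(t,\tilde\eta).$$
For any bounded $F$, the integral $\int E[Yg_3(t)F(t,V)]\,dt$ is the sum over $\Gamma$ of
$$\int_\Gamma\bar g_2F\,d\Pi-\int_{\mathcal T}E\big[YK_J(A)\,(1_\Gamma q_\Gamma^\top c_\Gamma)(t,\tilde V)\,F(t,V)\big]dt .$$
By the choice of $c_\Gamma$, this vanishes when $F$ is a polynomial of degree less than $s$. Subtracting a Taylor polynomial shows that it is $O(a_nb^{s+2}\|F\|_{C^s})$. There are $O(b^{-2})$ cells, so
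$$\Big|\int_{\mathcal T}E[Yg_3(t)F(t,V)]\,dt\Big|\lesssim a_nb^s\,\|F\|_{C^s(\mathcal T\times[-1,1])}.\tag{S.9}$$
Note also that $|V(t)|\le1$ whenever $g_3(t)\ne0$.

**Step 4.** We normalize $g_3$ and bound its imbalance. Put
$$D=\int_{\mathcal T}E[Yg_3(t)H_0'(V)W^\top]\,dt,\qquad D_0=\int_{\mathcal T}E[Y\chi H_0'(V)(W-\bar w)(W-\bar w)^\top]\,dt .$$
By (C4) and the third bound of Theorem 3.1,
$$\|D-D_0\|\le Ch_{j_0}^{\gamma(m\wedge1)}+O(a_n),$$
with $C$ independent of $j_0$. The derivative $H_0'$ has constant sign and $|H_0'|\ge\ell$. Hence (C2) and (C5) give
$$|a^\top D_0a|\gtrsim\iint\chi(t,v)\int_{\mathcal W}\{a^\top w-a^\top\bar w(t,v)\}^2\,d\nu\,dv\,dt\gtrsim|a|^2.$$
Fix $j_0$ so large that $\|D^{-1}\|\lesssim1$, and set $g^*=D^{-1}g_3$. By Theorem 3.1, $\int E|g^*(t)|\,dt\lesssim1$.

For $\theta\in\mathcal N$, let $F_\theta(t,v)=\{\mu_0(t)/\mu(t)\}H\{v+\alpha(t)-\alpha_0(t)\}$. These functions are bounded in $C^s(\mathcal T\times[-1,1])$. On $\{|V|\le1\}$, the mean value theorem and (S.5) give
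$$\mu_0(t)f_\theta(t,Z(t))=F_\theta(t,V)+H_0'(V)W^\top(\beta-\beta_0)+O(\delta_n\delta_{1n}).$$
By (S.9) and the choice of $g^*$,
$$\mathbf P\Lambda(g^*,f_\theta)=\beta-\beta_0+O(a_nb^s+\delta_n\delta_{1n}).$$
Subtracting the same relation for $\tilde\theta$ bounds the imbalance, and the construction bounds the norm:
$$B(g^*)\lesssim a_nb^s+n^{-1/2-c},\qquad\|g^*\|_*\lesssim\sum_{k=0}^{\bar k}h_{j_k}^{\gamma m-\epsilon-1/2}+a_nh_J^{-1/2}.$$

If $\gamma m>1/2$, then $b^{s+m}\le n^{-1/2-c}$. In this case take $\epsilon$ so small that the series converges and $a_nb^s\le n^{-1/2-c}$, and put $\kappa_n=n^{-1/2}$.

If $\gamma m\le1/2$, then $b^{s+m}\ge n^{-1/2}$ and the last term dominates the sum. In this case put $\kappa_n=n^{2\epsilon}b^{s+m}$.

In both cases, (S.6) yields
$$B(g^*)\log n+n^{-1/2}\|g^*\|_*\lesssim\kappa_n .$$

**Step 5.** We derive the rates. By (S.7), the objective in (3) is $O_p(\kappa_n)$ at $g^*$, and hence also at $\hat g$. A second use of (S.7) gives
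$$\|\hat g\|_*=O_p(\sqrt n\,\kappa_n),\qquad B(\hat g)=o_p(\kappa_n).$$

Condition also on the second group, and put $\xi=\Psi(\hat g,f_{\tilde\theta})$. Since $\theta_0\in\mathcal N$, identity (2) gives
$$|\hat\beta-\beta_0-(\mathbb P_n^{(3)}-\mathbf P)\xi|\le B(\hat g).\tag{S.10}$$
Minkowski's inequality gives $\int E|\hat g(t)|^2dt\lesssim\|\hat g\|_*^2$. Also $\|\hat g\|_\infty\le h_J^{-1/2}\|\hat g\|_*$. By Lemma S.1,
$$\mathbf P|\xi|^2\lesssim\|\hat g\|_*^2,\qquad\mathbf P|\xi|^4\lesssim\|\hat g\|_*^4/h_J.\tag{S.11}$$
Thus $\hat\beta-\beta_0=O_p(\kappa_n)$. Since $\epsilon$ can be arbitrarily small, part (ii) follows.

**Step 6.** We prove normality when $\gamma m>1/2$. Let $\Sigma_n$ be the conditional covariance of $\xi$. It is $O_p(1)$ by (S.11), and we now bound it from below.

For a unit vector $a$, there is $\theta\in\mathcal N$ that differs from $\tilde\theta$ only in $\beta$, with $|\beta-\tilde\beta|\le r_n$ and $|a^\top(\beta-\tilde\beta)|\ge r_n/2$. For this $\theta$,
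$$r_n/2-B(\hat g)\le|\mathbf P\Lambda(a^\top\hat g,f_\theta-f_{\tilde\theta})|\lesssim r_n\int_{\mathcal T}E[Y|a^\top\hat g(t)|]\,dt .$$
Since $B(\hat g)=o_p(r_n)$, we have $\int E[Y(a^\top\hat g)^2]\,dt\ge c$ for all unit $a$, with probability tending to one.

Next, $\Psi(\hat g,f_0)=\int\hat g\,dM_1-\int Y\hat gf_0\,dM_2$, where
$$M_1(t)=\Delta I(X\le t)-\int_0^tY\lambda_0,\qquad M_2(t)=N(t)-\int_0^t\mu_0 .$$
These are martingales in the counting process filtration enlarged by the whole path $Z$. They have no common jumps and are therefore orthogonal. The variance of $a^\top\Psi(\hat g,f_0)$ is thus at least $\int E[Y(a^\top\hat g)^2\lambda_0]\,dt\ge c\ell$.

By (S.8) and Lemma S.1, $\mathbf P|\xi-\Psi(\hat g,f_0)|^2=o_p(1)$. Hence $\Sigma_n^{-1}=O_p(1)$.

Finally, $\mathbf P|\xi|^4/n=o_p(1)$ by (S.6) and (S.11). This verifies Lyapunov's condition and gives $\hat\Sigma-\Sigma_n=o_p(1)$. The conditional central limit theorem and (S.10) prove part (i). ∎

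### S.5 The proof of Theorem 3.4

We use the following facts from Tsybakov (2009, Theorems 2.2 and 2.5 and Lemma 2.9). Suppose the parameters of several laws are pairwise at least $2\delta$ apart. Then every estimator errs by $\delta$ or more, under one of these laws, with probability bounded away from zero in either of two cases:

- There are two laws, and their Kullback–Leibler divergence is bounded.
- There are $M+1\ge3$ laws, and their divergences to the first law are at most $(\log M)/16$.

Also, for $k\ge8$, the cube $\{0,1\}^k$ contains the origin and at least $2^{k/8}$ other points, all at pairwise Hamming distance at least $k/8$.

In this proof $b$ is a small number to be chosen, and $h=b^{1/\gamma}$.

**Step 1.** We construct the laws. Let $\zeta_i$ be i.i.d. with a fixed $C^\infty$ density supported in $[-1,1]$, and let $\vartheta$ be an independent uniform variable on $[0,1]$. The process
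$$\xi(x)=\sum_{i\in\mathbb Z}\zeta_i\,(1-|x+\vartheta-i|)_+$$
is stationary, bounded by one and 2-Lipschitz.

Choose $k^*$ with $1/2<2^{k^*}h\le1$. Take independent copies $\xi_k$ of $\xi$ and an independent $U_0$ uniform on $[-6,6]$. Put
$$U(t)=U_0+b\sum_{k=0}^{k^*}2^{k\gamma/2}\,\xi_k\big(t/(2^kh)\big).$$
Then $|U-U_0|\lesssim\sqrt b$ and $|U(t)-U(r)|\le2|t-r|^\gamma\sum_k2^{-k\gamma/2}$.

Let $W$ be constant in time, independent of $U$, and uniform on $\{-1,1\}^p$. Define $Z_1(t)=\Phi_{W_1}^{-1}(U(t))$, where either $\Phi_\sigma(z)=z$ or
$$\Phi_\sigma(z)=z-\sigma b^{m+1}\sin(2\pi z/b)/(2\pi),\qquad\sigma=\pm1.\tag{S.12}$$
For small $b$, we have $\Phi_\sigma'\in[1/2,3/2]$. On bounded intervals, $\Phi_\sigma$ and its inverse are bounded in $C^{m+1}$, uniformly in $b$.

Take $\alpha=0$ and $\mu=1$. Take $\beta=(\beta_1,0,\dots,0)$ with $\beta_1$ small. The links will be small $C^1$ perturbations of $H_*(v)=2+v/(4L^2)$, so the hazards lie in $[1,3]$.

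Let censoring have hazard $4-\lambda(t\mid Z)$ on $[0,1)$, with all remaining subjects censored at $1$. Then $X$ is independent of $(Z,N)$ and has the same law under every hypothesis. Given $(X,Z,N)$ with $X<1$, the indicator $\Delta$ is Bernoulli with mean $\lambda(X\mid Z)/4$.

Conditions (C2)–(C5) hold for large $L$ and small $\ell$, since $Z_1(t)$ has conditional density $\Phi_{W_1}'/12$ on $[-4,4]$.

To check (C6), condition on $V(t)=v$ with $|v|\le1$. The event $Y(t)=1$ is independent of $Z$. The probability of $W=w$ is proportional to $\Phi_{w_1}'(v-\beta_1w_1)$, and
$$Z_1(t-u)=\Phi_{w_1}^{-1}\big\{\Phi_{w_1}(v-\beta_1w_1)+U(t-u)-U(t)\big\}.$$
Since $U_0$ is uniform and $U$ is stationary, the conditional law of $U(t-u)-U(t)$ does not depend on $(t,v,w)$. Thus (C6) holds with $\mathcal T_0=\mathcal T$, uniformly in $b$.

**Step 2.** We bound the divergence. Fix an integer $q>1/\gamma$. Consider two hypotheses with the same $\Phi$, whose hazards differ by $e(U(t),W)$. Suppose that $|e|\le a$ and that each $e(\cdot,w)$ is the $q$th derivative of a function on $\mathbb R$ bounded by $ab^q$. We claim that, for one subject,
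$$\mathrm{KL}\lesssim a^2h.\tag{S.13}$$

Let $O'$ be the observation without $\Delta$. The joint law of $(O',Z)$ is common to both hypotheses, and the Bernoulli means lie in $[1/4,3/4]$. Hence
$$\mathrm{KL}\lesssim E\big\{E[e(U(X),W)\mid O']^2\big\}.$$
The event $A(X)\le2h$ has probability at most $2h$ and contributes $O(a^2h)$.

Outside this event, let $k\le k^*$ be the largest integer with $A(X)>2^{k+1}h$. Each value of $k$ has probability at most $2^{k+2}h$. Some coefficient $\zeta$ of $\xi_k$ has weight at least $1/2$ at time $X$. Its index is determined by $X$, $N$ and the shifts $\vartheta$. It affects $U$ only at times within $1.5\cdot2^kh$ of $X$, so it does not affect $O'$.

Given all the other variables, $U(X)=y+\sigma\zeta$ with $\sigma\ge b2^{k\gamma/2}/2$. Integrating by parts $q$ times against the density of $\zeta$ bounds the conditional mean of $e$ by
$$Cab^q\sigma^{-q}\lesssim a2^{-k\gamma q/2}.$$
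By Jensen's inequality, the total contribution is $O(a^2h\sum_k2^{k(1-\gamma q)})$. This proves (S.13).

**Step 3.** We prove the bound for the link. Take $\Phi$ to be the identity, $\beta=0$ and $b=n^{-1/(2s+1+1/\gamma)}$. For a nonzero $\psi\in C_c^\infty(-1,0)$, put
$$H_\omega(v)=H_*(v)+c_0b^s\sum_{i=1}^{\lfloor1/b\rfloor}\omega_i\,\psi^{(q)}(v/b-i),\qquad\omega\in\{0,1\}^{\lfloor1/b\rfloor}.$$
Since $s>1$, these links satisfy (C1) for small $c_0$ and $b$.

There are at least $e^{c/b}$ of them at pairwise $L_2$ distance $\gtrsim c_0b^s$. By (S.13), the divergences for the full sample are
$$O(c_0^2nb^{2s}h)=O(c_0^2/b).$$
Taking $c_0$ small proves the first assertion.

**Step 4.** We prove the bound for the coefficients. Use (S.12) and $b=n^{-1/(2s+1/\gamma)}$. Compare the hypothesis $\beta=0$, $H=H_*$ with the hypothesis that has coefficient $\beta_1$ and link
$$H_*(v)+b^s\cos(2\pi v/b)/(4L^2).$$
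Both satisfy (C1). Apart from the factor $1/(4L^2)$, their hazards differ by
$$\beta_1w_1+b^s\cos\{2\pi(z_1+\beta_1w_1)/b\},\qquad z_1=\Phi_{w_1}^{-1}(U).$$
This is a $b$-periodic function of $U$. Since $dU=\{1-w_1b^m\cos(2\pi z_1/b)\}\,dz_1$, its mean over a period is
$$w_1\big\{\beta_1-\tfrac12b^{s+m}\cos(2\pi\beta_1/b)\big\}.$$
Because $s+m>1$, the intermediate value theorem gives $\beta_1\in[b^{s+m}/4,\ b^{s+m}/2]$ for which this mean vanishes for both signs of $w_1$.

A $b$-periodic function with mean zero and bound $a$ has a periodic antiderivative with mean zero and bound $ab$. Iterating shows that (S.13) applies with $a\lesssim b^s$. The divergence for the full sample is $O(nb^{2s}h)=O(1)$. This gives a lower bound of order $b^{s+m}$.

Finally, keep $H=H_*$ and compare $\beta_1=0$ with $\beta_1=n^{-1/2}$. The hazards differ by $O(n^{-1/2})$, so the divergence is again bounded. The larger of the two lower bounds gives the second assertion. ∎

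## References

Anderson, T. W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *J. Amer. Statist. Assoc.* 76, 598–606.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *J. Amer. Statist. Assoc.* 87, 328–336.

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.* 39, 2766–2794.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory* 32, 612–654.

Cao, H., Churpek, M. M., Zeng, D. and Fine, J. P. (2015). Analysis of the proportional hazards model with sparse longitudinal covariates. *J. Amer. Statist. Assoc.* 110, 1187–1196.

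Cao, H. and Fine, J. P. (2021). On the proportional hazards model with last observation carried forward covariates. *Ann. Inst. Statist. Math.* 73, 115–134.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 497–521.

Florens, J.-P., Johannes, J. and Van Bellegem, S. (2012). Instrumental regression in partially linear models. *Econom. J.* 15, 304–324.

Gaïffas, S. and Guilloux, A. (2009). Learning and adaptive estimation for marker-dependent counting processes. arXiv:0909.5342.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35, 2589–2619.

Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

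Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

Rathbun, S. L., Shiffman, S. and Gwaltney, C. J. (2007). Modelling the effects of partially observed covariates on Poisson process intensity. *Biometrika* 94, 153–165.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* 170, 491–498.

Sun, D., Sun, Z., Zhao, X. and Cao, H. (2023). Kernel meets sieve: transformed hazards models with sparse longitudinal covariates. arXiv preprint.

Sun, Z., Cao, H. and Chen, L. (2022). Regression analysis of additive hazards model with sparse longitudinal covariates. *Lifetime Data Anal.* 28, 263–281.

Tsiatis, A. A. and Davidian, M. (2004). Joint modeling of longitudinal and time-to-event data: an overview. *Statist. Sinica* 14, 809–834.

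Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, W. (2004). Proportional hazards regression models with unknown link function and time-dependent covariates. *Statist. Sinica* 14, 885–905.

Zeng, D., Yin, G. and Ibrahim, J. G. (2005). Inference for a class of transformed hazards models. *J. Amer. Statist. Assoc.* 100, 1000–1008.
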